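# The Complexity of Inferences and Explanations in Probabilistic Logic Programs with a Successor Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cozman and Mauá classified marginal inference, most probable explanation (MPE) and maximum a posteriori (MAP) problems for function-free probabilistic logic programs of bounded arity. We extend every row of their classification to *temporal* programs, which have one unary function symbol, confined to a time argument, and at most one time variable per rule. Such programs may have infinitely many probabilistic facts. We assume that these facts are disjoint from each other and from rule heads, and that programs under the credal semantics are consistent. For bounded arity, exact inference and MAP are PSPACE-complete under the well-founded semantics. Under the credal semantics they are EXPSPACE-complete for normal programs and 2EXPSPACE-complete for disjunctive programs. In the same three cases, MPE is complete for PSPACE, PSPACE and EXPSPACE. Without the bound on arity, each class rises by one exponential.

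## 1 Introduction

This paper determines the cost of exact reasoning in a family of probabilistic logic programs with infinite groundings. Sato's distribution semantics allows function symbols [27], and they are needed to describe a process with no fixed horizon. Unrestricted functions, however, make inference undecidable.

Cozman and Mauá [11] classified inference, MPE and MAP for six classes of function-free programs of bounded arity. They left open both the removal of the arity bound and the treatment of decidable programs with functions. Related classifications cover some programs of unbounded arity [12], aggregates [21], the L-stable semantics [22] and weak constraints [1], always with finite groundings. For programs with functions there are semantic results [24] and algorithms for special cases [28], but we know of no comparable classification.

We lift both restrictions for *temporal* programs, which follow the syntax of Chomicki and Imieliński [9]. There is one unary function, it occurs only in a time argument, and each rule has at most one time variable. Recursion may run both forward and backward in time. Every function-free program is temporal. Table 1 collects our results.

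| | Bounded arity: Inferential | MPE | MAP | Unbounded arity: Inferential | MPE | MAP |
|---|---|---|---|---|---|---|
| Acyclic normal | PSPACE | PSPACE | PSPACE | EXPSPACE | EXPSPACE | EXPSPACE |
| Definite (positive query) | PSPACE | PSPACE | PSPACE | EXPSPACE | EXPSPACE | EXPSPACE |
| Stratified normal | PSPACE | PSPACE | PSPACE | EXPSPACE | EXPSPACE | EXPSPACE |
| Normal, well-founded | PSPACE | PSPACE | PSPACE | EXPSPACE | EXPSPACE | EXPSPACE |
| Normal, credal | EXPSPACE | PSPACE | EXPSPACE | 2EXPSPACE | EXPSPACE | 2EXPSPACE |
| Disjunctive, credal | 2EXPSPACE | EXPSPACE | 2EXPSPACE | 3EXPSPACE | 2EXPSPACE | 3EXPSPACE |

**Table 1.** Completeness results for temporal programs, under polynomial-time many-one reductions. Programs satisfy the disjointness condition of Section 3, and are consistent in the credal rows. The bounded-arity lower bounds hold for arity two and fixed rules, with only function-free facts varying.

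Without functions and with bounded arity, MAP is $\mathsf{NP}^{\mathsf{PP}}$-complete in every row [11]. That uniformity fails here: by the space hierarchy theorem, the last three rows have provably different complexities, for MAP and for inference.

The hardest step is the polynomial-space bound under the well-founded semantics. The usual method, which determinizes an automaton and analyzes a Markov chain [10], costs exponential space. Better methods exist for one-way alternating automata [7] and unambiguous automata [2], but they do not directly handle recursion in both directions. We use a signed count of derivation orders, followed by an exact double limit.

Other entries are closer to earlier work. The lower bounds in the first four rows use the standard simulation of machines by temporal rules [9]. Automata have been used to decide stable-model reasoning with unary functions or temporal operators [6, 8, 14], and the MPE entries are close in spirit to those logical results.

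Sections 2 and 3 define the programs and their semantics. Section 4 proves the entries of Table 1, and Section 5 discusses them.

## 2 Background

A *data term* is a constant or a data variable; we assume there is at least one data constant. A *time term* is $s^i(0)$ or $s^i(T)$, written out in full, where $T$ is the only time variable. A predicate either has only data arguments, or has one time argument followed by data arguments. A *temporal program* is a finite set of rules

$$A_1\vee\dots\vee A_h \;\text{:-}\; B_1,\dots,B_j,\ \mathbf{not}\ C_1,\dots,\mathbf{not}\ C_l .$$

Grounding replaces $T$ by each $s^t(0)$, which we call time $t$, and replaces data variables by the program's data constants. A program is *normal* if every head is a single atom, and *definite* if it also has no negation.

A normal program is *stratified* if ordinals can be assigned to ground atoms so that each head is at least as high as its positive subgoals and higher than its negated ones. It is *acyclic* if each head can be made higher than all its subgoals. For finite groundings these are the notions in [11].

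An interpretation $\mathcal I$ is identified with its set of true atoms. The *reduct* by $\mathcal I$ deletes the ground rules that negate an atom of $\mathcal I$, and then deletes all remaining negated subgoals. The interpretation is a *stable model* if it is an inclusion-minimal model of its reduct.

For a normal program, let $\Gamma(\mathcal I)$ be the least model of the reduct by $\mathcal I$. This operator is antitone. The least fixpoint $Z^*$ and the greatest fixpoint $U^*$ of $\Gamma^2$ satisfy $\Gamma(Z^*)=U^*$ and $\Gamma(U^*)=Z^*$. The *well-founded model* makes the atoms of $Z^*$ true, those outside $U^*$ false, and the rest undefined [3]. For a stratified program it is total, and it is the only stable model [30].

We write $k$EXPSPACE for $k$-fold exponential space, and use the following facts.

* **(F1)** Graph reachability, rational arithmetic, and determinants of matrices of bounded-degree polynomials over $\mathbb Q$ in two variables are computable in polylogarithmic space [4, 5]. We apply this to large objects whose bits are recomputed on demand.
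* **(F2)** A nondeterministic Büchi automaton with $S$ states has a complementary Büchi automaton [18] and an equivalent deterministic Rabin automaton [26]. Their states have $\mathrm{poly}(S)$ bits, and their transitions and acceptance conditions are computable from the original automaton in space $\mathrm{poly}(S)$.
* **(F3)** The projection of a Borel relation between Polish spaces is universally measurable. There is a universally measurable function selecting a witness for each point of the projection [17, Theorems 18.1 and 21.10].
* **(F4)** Suppose a set of ground atoms contains all atoms of every rule whose head meets it. Then the stable models are obtained by taking a stable model of those rules, substituting its truth values into the other rules, and adding a stable model of the result [19].

## 3 Probabilistic logic programming with a successor function

A probabilistic temporal program $\langle\mathbf P,\mathbf{PF}\rangle$ adds finitely many probabilistic facts $\alpha::A$, with rational $0<\alpha<1$. The atom $A$ may contain variables, including $T$. We assume the *disjointness condition* [12, 27]: a ground instance of a probabilistic fact is not an instance of another one, and occurs in no head of the grounding of $\mathbf P$.

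A *total choice* $\theta$ keeps each ground probabilistic fact independently with its stated probability. Write $\mu$ for the completed product measure, and $\mathbf P_\theta$ for $\mathbf P$ with the chosen facts added. By disjointness, a stable or well-founded model of $\mathbf P_\theta$ determines $\theta$.

Under the *well-founded semantics* [16], the probability of a set of literals is the measure of those $\theta$ whose well-founded model makes all the literals true. Measurability is checked after Lemma 2.

A program is *consistent* if every $\mathbf P_\theta$ has a stable model. Its *credal semantics* [11, 20] is the set of Borel probability measures on interpretations under which the probabilistic facts have law $\mu$, and the interpretation is almost surely a stable model for its own total choice. We write $\underline{\mathbb P}$ and $\overline{\mathbb P}$ for the infimum and supremum over this set. The two semantics agree on stratified programs.

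For example, place a robot at the start of an endless corridor. Each site may have a charging dock, and the door to the next site may be open:

```
0.5::dock(T).    0.5::open(T).
safe(T) :- dock(T).    safe(T) :- open(T), safe(s(T)).
```

The probability $p$ of `safe(0)` satisfies $p=1/2+p/4$, so $p=2/3$. No finite set of fair coins yields this value.

Our algorithms use the following normal form. In its statement, $n$ is at least the input length. It is polynomial in that length when arity is bounded, and at most exponential otherwise.

**Lemma 1.** *The grounding can be replaced by one whose atoms form layers $0,1,2,\dots$ of size at most $n$, with these properties.*

1. *Layer 0 contains every ground atom written in the input.*
2. *Each rule has an index $t$ and mentions only layers $t$ and $t+1$. The rules of index $t\ge1$ are translates of those of index 1. The rules of indices 0 and 1 can be enumerated in space $\mathrm{poly}(n)$.*
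3. *The parts $\theta_t$ of the total choice in the layers are independent, and are identically distributed for $t\ge1$.*
4. *For each $\theta$, the stable models and the well-founded model are unchanged, except that some atoms are duplicated.*

*Proof.* Let $d$ exceed the depth of every time term in the input. Let $B_0$ contain the ground atoms with no time argument or with time below $d$. For $t\ge1$, let $B_t$ contain those with time in $[td,(t+1)d)$. Layer 0 is $B_0$, and layer $t\ge1$ is $B_t$ together with a fresh copy of $B_0$. Put $\theta_t=\theta\cap B_t$.

A ground rule has index $t$ if $T$ was given a value in $[td,(t+1)d)$. Rules without $T$ have index 0. In rules of index $t\ge1$, replace atoms of $B_0$ by their copies in layer $t$. Finally, add rules of index $t$ by which corresponding copies in layers $t$ and $t+1$ imply each other. Properties 1–3 follow.

The added rules survive in every reduct, so every model of a reduct gives all copies of an atom the same value. On such interpretations, reducts and their models correspond exactly to the original ones, preserving inclusion. Hence stable models and fixpoints of $\Gamma^2$ correspond. □

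## 4 Complexity results

We study the three decision problems of [11]. The input includes a program, a finite set $\mathbf E$ of ground literals, and a rational $\gamma\in[0,1]$.

* *Inference:* given also a finite set $\mathbf Q$ of ground literals, is $\underline{\mathbb P}(\mathbf Q\mid\mathbf E)>\gamma$?
* *MPE:* is there an interpretation $\mathcal I$ agreeing with $\mathbf E$ such that $\underline{\mathbb P}(\mathcal I)>\gamma$?
* *MAP:* given also a finite set $\mathbf M$ of ground atoms, is there a truth assignment $\mathbf Q$ to $\mathbf M$ with $\underline{\mathbb P}(\mathbf Q\mid\mathbf E)>\gamma$?

Inference and MAP reject when $\underline{\mathbb P}(\mathbf E)=0$. Under the well-founded semantics, $\underline{\mathbb P}$ is the unique probability, and MPE ranges over well-founded models. The program is promised to belong to the stated class, and to be consistent when the credal semantics is used.

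We begin with the well-founded semantics. A *system* on a set of nodes is a map $\Psi(X,Y)$ from pairs of sets of nodes to sets of nodes, monotone in both arguments. Let $\Phi(X)$ be the least fixpoint of $\Psi(X,\cdot)$. The *value* $G$ of the system is the greatest fixpoint of $\Phi$, that is, the largest $X$ with $X\subseteq\Phi(X)$.

Fix a layered normal program, a total choice $\theta$, and a set $\mathbf L$ of literals in layer 0. For each atom $A$, create nodes $A^+$ and $A^-$ in its layer. Add a node $g$ to layer 0. Let $\Psi(X,Y)$ contain:

* $A^+$, if some rule of $\mathbf P_\theta$ with head $A$ has $B^+\in Y$ for every positive subgoal $B$, and $C^-\in X$ for every negated subgoal $C$;
* $A^-$, if every such rule has a positive subgoal $B$ with $B^-\in X$ or a negated subgoal $C$ with $C^+\in X$;
* $g$, if $A^-\in X$ for some $A\in\mathbf L$, or $A^+\in X$ for some $\neg A\in\mathbf L$.

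**Lemma 2.** *All literals of $\mathbf L$ are true in the well-founded model of $\mathbf P_\theta$ iff $g\notin G$.*

*Proof.* No node depends on $g$, so ignore it and write $X=\{A^+:A\in U\}\cup\{A^-:A\notin Z\}$. Then $X\subseteq\Phi(X)$ says that $U\subseteq\Gamma(Z)$ and that $Z$ is a model of the reduct by $U$. These conditions give $\Gamma(U)\subseteq Z$, and hence $U\subseteq\Gamma^2(U)$. Thus $U\subseteq U^*$ and $Z\supseteq\Gamma(U^*)=Z^*$.

The pair $(U^*,Z^*)$ satisfies both conditions. Therefore $A^+\in G$ iff $A$ is not false, and $A^-\in G$ iff $A$ is not true. □

The condition for a node in layer $t$ depends only on $\theta_t$ and on layers $t-1,t,t+1$. It has the same form for all $t\ge2$, and can be tested in space $\mathrm{poly}(n)$. In particular, every member of $\Phi(X)$ has a finite derivation. So $X\subseteq\Phi(X)$ is a Borel condition on $(\theta,X)$, and each event $v\in G$ is measurable by (F3).

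Membership in a least fixpoint can be certified by an ordering of the derived nodes [15]. There may be many certificates, so adding their probabilities overcounts. We give them signs that make the total exactly one.

Consider functions of finitely many real variables of two kinds, whose values depend only on how the variables of each kind are ordered, ties included. To *sum out* a variable $x$, suppose the other variables of its kind take $h$ distinct values. Add the function's values with $x$ at each of these $h$ points, and subtract its values with $x$ in each of the $h+1$ remaining open intervals. This is integration against the Euler characteristic [31].

Summing out is linear, and factors independent of $x$ can be pulled out. Irrelevant variables can be ignored, because a superfluous point adds one point and one interval, which cancel. Summing out several variables adds over all ways of inserting them into the orderings, with a factor $-1$ for each new distinct value. The order of elimination is therefore immaterial, and ordinary variable elimination is valid. We write $\int$ for summing out all variables.

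Take a system on a finite set $V$, a node $g\in V$, and an extra node $o$. Give each $v\in V\cup\{o\}$ a variable $a_v$ of the first kind and a variable $b_v$ of the second. Let $C_v$ be the indicator of the following condition: $a_g\le a_v\le a_o$ and $a_g<a_o$, and, if $a_v<a_o$, then

$$v\in\Psi\big(\{u:a_u\le a_v\},\ \{u:(a_u,b_u)<_{\rm lex}(a_v,b_v)\}\big).$$

Square brackets denote indicators.

**Lemma 3.** *For a finite system with value $G$, we have $\int\prod_{v\in V\cup\{o\}}(-C_v)=[g\in G]$.*

*Proof.* We first show that a monotone operator $H$ on the subsets of a finite set $D$ satisfies

$$\int\prod_{v\in D}\big[v\in H(\{u:b_u<b_v\})\big]=(-1)^{|D|}\,[\operatorname{lfp}H=D]. \tag{1}$$

If some ordering satisfies all the conditions, induction along it gives $\operatorname{lfp}H=D$. So assume $\operatorname{lfp}H=D$ and use induction on $|D|$, the empty case being trivial. The lowest class of a satisfying ordering can be any nonempty subset $B$ of the nonempty set $H(\emptyset)$. The other classes must form a satisfying ordering for $Y\mapsto H(B\cup Y)\setminus B$, whose least fixpoint is $D\setminus B$. The sum is thus

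$$\sum_{\emptyset\ne B\subseteq H(\emptyset)}-(-1)^{|D|-|B|}=(-1)^{|D|},$$

which proves (1).

Call $X\subseteq V$ *supported* if it is the least fixpoint of $Y\mapsto\Psi(X,Y)\cap X$. The set $G$ is supported. Every supported $X$ satisfies $X\subseteq\Phi(X)$, and so is contained in $G$.

The orderings of the $a$-variables that satisfy the inequalities correspond to chains

$$g\in X_1\subsetneq\dots\subsetneq X_r\subseteq V,\qquad r\ge1,$$

where $X_i$ is the union of the lowest $i$ classes. Such an ordering has sign $(-1)^{r+1}$.

Fix a chain and put $X_0=\emptyset$. The sum over the $b$-variables factors over the classes. Each node in the class of $o$ contributes $(-1)(-1)=1$. By (1), the class $D_i=X_i\setminus X_{i-1}$ contributes $[\operatorname{lfp}H_i=D_i]$, where

$$H_i(Y)=\Psi(X_i,X_{i-1}\cup Y)\cap D_i .$$

Suppose $X_{i-1}$ is supported. We claim that $X_i$ is supported iff $\operatorname{lfp}H_i=D_i$. Let $L$ be the least fixpoint of $Y\mapsto\Psi(X_i,Y)\cap X_i$. Monotonicity gives $L\supseteq X_{i-1}$, and then $L\cap D_i$ is closed under $H_i$. Conversely, $X_{i-1}\cup\operatorname{lfp}H_i$ is closed under the operator defining $L$. Hence $L=X_{i-1}\cup\operatorname{lfp}H_i$, which proves the claim.

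The whole sum is therefore $\sum(-1)^{r+1}$ over nonempty chains of supported sets containing $g$. If $g\notin G$, there are none. Otherwise, inserting or deleting $G$ pairs off, with opposite signs, all chains except the chain consisting of $G$ alone. This is the usual cancellation for a poset with a maximum [25], and it leaves 1. □

Next we approximate the infinite system by finite ones. Plain truncation does not suffice. If nodes beyond the horizon are granted, the rule `p(T) :- p(s(T))` acquires a spurious derivation at every horizon. We prevent this by limiting how far a derivation may travel.

Choose *cuts* $2\le c_1<c_2<\cdots$. Block 1 consists of layers $0,\dots,c_1$, and block $i>1$ consists of layers $c_{i-1}+1,\dots,c_i$. The finite system $\Psi_k$ has nodes $(v,e)$, where $v$ lies in the first $k$ blocks and $e\in\{0,1\}$.

To evaluate $\Psi_k(X,Y)$, first add all pairs from layer $c_k+1$ to both $X$ and $Y$. Then include $(v,e)$ iff $v\in\Psi(X',Y')$, where $X'=\{u:(u,0)\in X\}$ and $Y'$ contains:

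* each $u$ in the block of $v$ with $(u,e)\in Y$;
* each $u$ in the preceding block with $(u,0)\in Y$;
* when $e=0$, each $u$ in the following block with $(u,1)\in Y$.

Let $\Phi_k$ and $G_k$ be the associated operator and value.

**Lemma 4.** *(a) For any cuts, if $(g,0)\in G_k$ for infinitely many $k$, then $g\in G$.*

*(b) There are finite numbers $r(t)$, depending measurably on $\theta$ alone, such that the following holds. If $g\in G$ and $c_{i+1}\ge r(c_i)$ for all $i$, then $(g,0)\in G_k$ for all $k$.*

*Proof.* (a) Along some infinite sequence of such $k$, the sets $\{v:(v,0)\in G_k\}$ converge pointwise to a set $X$ containing $g$.

Define the height of $(v,e)$ as the block number of $v$ minus $e$. In all three cases above, a premise taken from $Y$ has height at most that of its conclusion. So, for $v$ in block $i$, a derivation of $(v,0)$ in $\Phi_k(G_k)$ stays within the first $i+1$ blocks. It consults $G_k$ only at pairs $(u,0)$ in the first $i+2$ blocks.

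For $v\in X$, take $k\ge i+2$ in the sequence, large enough that the sets have stabilized on those blocks. Erasing the second coordinates gives a derivation of $v$ in $\Phi(X)$. Thus $X\subseteq\Phi(X)$, and $g\in G$.

(b) Each $v\in G$ enters the iteration of $\Psi(G,\cdot)$ from the empty set at a finite stage. Draw arcs from $v$ to all nodes of smaller stage in the same or an adjacent layer. These nodes suffice as premises for $v$, and only finitely many nodes are reachable from $v$. Let $r(t)$ be the maximum of $t$ and the layers reachable from nodes of $G$ in layers at most $t$.

Let $X$ consist of the pairs $(v,0)$ with $v\in G$ in the first $k$ blocks. For these $v$, we prove two statements by induction on the stage:

1. $(v,0)\in\Phi_k(X)$;
2. $(v,1)\in\Phi_k(X)$, if $v$ is reachable from an earlier block.

For the first, a premise in the same or preceding block is available with coordinate 0. A premise in the following block is reachable from $v$, so it is available with coordinate 1, either by induction or because it lies in layer $c_k+1$.

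For the second, let $v$ be in block $i$. Its premises are also reachable from a block before $i$, so they lie in layers at most $r(c_{i-1})\le c_i$. Those in block $i$ are available with coordinate 1, and those in block $i-1$ with coordinate 0.

Hence $X\subseteq\Phi_k(X)$, and $(g,0)\in G_k$. □

**Lemma 5.** *Under the well-founded semantics, the probability of a set of literals in layer 0 is rational and can be computed in space $\mathrm{poly}(n)$.*

*Proof.* By Lemma 2, it suffices to compute $p=\mu(g\in G)$.

*Step 1: a matrix product.* Put $N=c_k$, and let $\kappa_t$ indicate whether $t$ is a cut. Apply Lemma 3 to $\Psi_k$, with distinguished node $(g,0)$. Let $F_t$ be the product of the factors for layer $t$, with the factor for $o$ included in $F_0$. It mentions only the variables of $(g,0)$, of $o$, and of layers $t-1,t,t+1$. For $2\le t<N$, its form depends only on $\theta_t,\kappa_{t-1},\kappa_t$. The form of $F_N$ depends only on $\theta_N$ and $\kappa_{N-1}$.

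For $1\le t<N$, take $F_0\cdots F_t$ and sum out the layers before $t$, keeping the variables of $(g,0)$ and $o$. The result is a table indexed by orderings of $O(n)$ variables. Record $\kappa_t$ by placing this table in one of the two halves of a row vector. Passing from $t-1$ to $t$ is then a linear map, and so is the final summation. Hence

$$[(g,0)\in G_k]=\lambda_{\theta_0,\theta_1}\,K_{\theta_2,\kappa_2}\cdots K_{\theta_{N-1},\kappa_{N-1}}\,\beta_{\theta_N}. \tag{2}$$

These vectors and matrices have dimension $\nu=2^{O(n\log n)}$. Each entry is a signed sum over orderings of $O(n)$ variables, so it is computable in space $\mathrm{poly}(n)$. The same holds for their expectations over the $\theta_t$, which we denote by $\lambda,K_0,K_1,\beta$.

*Step 2: convergence.* The matrices may have negative entries, so for the analysis we use a second representation of (2). Each prefix of the word

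$$(\theta_0,\theta_1)\,(\theta_2,\kappa_2)\cdots(\theta_{N-1},\kappa_{N-1})\,\theta_N$$

that includes the first letter but not the last defines a $\{0,1\}$-valued function of its possible continuations. By (2), all such functions lie in a space of dimension at most $\nu$. Members of that space are determined by their values at a set of at most $\nu$ points, so there are at most $2^\nu$ such functions. They are the states of a deterministic finite automaton computing (2). The algorithm never constructs it.

Averaging this automaton over the $\theta_t$ gives a probability vector $\tilde\lambda$, stochastic matrices $\tilde K_0,\tilde K_1$, and a vector $\tilde\beta$ with entries in $[0,1]$. For $0<z<1$, the matrix

$$R(z)=(1-z)(\mathrm{Id}-z\tilde K_0)^{-1}$$

is stochastic. Its entries are bounded rational functions, so it has a stochastic limit $R$ as $z\uparrow1$. We claim that

$$p_k:=\tilde\lambda\,(R\tilde K_1)^{k-1}R\,\tilde\beta\ \longrightarrow\ p. \tag{3}$$

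Put $c_0=1$. Choose the gaps $c_i-c_{i-1}$ independently of each other and of $\theta$, giving value $j\ge1$ probability $(1-z_i)z_i^{j-1}$. Then

$$\Pr\big((g,0)\in G_k\big)=\tilde\lambda\,R(z_1)\tilde K_1R(z_2)\cdots\tilde K_1R(z_k)\,\tilde\beta. \tag{4}$$

Given $\varepsilon>0$, choose $z_1,z_2,\dots$ successively, so close to 1 that

$$\|R(z_i)-R\|_\infty\le\varepsilon2^{-i}\qquad\text{and, for } i\ge2,\qquad \Pr\big(c_i<r(c_{i-1})\big)\le\varepsilon2^{-i}.$$

The second condition can be met because $r(c_{i-1})$ is a finite random variable whose law is already fixed, while the next gap tends to infinity in probability as $z_i\uparrow1$.

All the matrices in (4) are stochastic. Replacing its factors one at a time shows that (4) differs from $p_k$ by at most $\varepsilon$, for every $k$. By Lemma 4, $[(g,0)\in G_k]$ converges to $[g\in G]$ outside an event of probability at most $\varepsilon$. Thus $\limsup_k|p_k-p|\le2\varepsilon$, which proves (3).

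*Step 3: computing the limit.* For $0<y,z<1$, define

$$\begin{aligned}f(y,z)&=(1-y)\sum_{k\ge1}y^{k-1}\,\tilde\lambda\,(R(z)\tilde K_1)^{k-1}R(z)\,\tilde\beta\\&=(1-y)(1-z)\,\tilde\lambda\,\big(\mathrm{Id}-z\tilde K_0-y(1-z)\tilde K_1\big)^{-1}\tilde\beta.\end{aligned}$$

Dominated convergence and (3) give

$$\lim_{y\uparrow1}\lim_{z\uparrow1}f(y,z)=\lim_{y\uparrow1}(1-y)\sum_{k\ge1}y^{k-1}p_k=p.$$

The formal power series $\lambda(\mathrm{Id}-zK_0-wK_1)^{-1}\beta$ equals its version with tildes, because the coefficients of both are the same sums of expectations of (2). They are therefore the same rational function. Putting $B=\mathrm{Id}-zK_0-y(1-z)K_1$, we obtain

$$f(y,z)=\frac{(1-y)(1-z)\big(\det(B+\beta\lambda)-\det B\big)}{\det B}.$$

The denominator is a nonzero polynomial, since its value at $y=z=0$ is 1.

Expand the numerator and denominator in $\zeta=1-z$ and $\eta=1-y$. Let $\zeta^i$ be the lowest power of $\zeta$ in the denominator, and let $\eta^j$ be the lowest power in its coefficient. The inner limit is finite for every $\eta\in(0,1)$, so the numerator contains no lower power of $\zeta$. For all but finitely many $\eta$, that limit is the ratio of the coefficients of $\zeta^i$. Applying the same argument to the outer limit shows that $p$ is the ratio of the coefficients of $\zeta^i\eta^j$. By (F1), these can be found in space $\mathrm{poly}(n)$. □

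All our lower bounds use an ordered set of $m$ *indices*, described by `first(I)`, `last(I)` and `next(I,J)`. For bounded arity, $m$ is polynomial, the indices are the data constants, and these relations are listed as facts.

For unbounded arity, $m=2^\ell$ with $\ell$ polynomial. There are two data constants, used as bits, and each index variable abbreviates $\ell$ variables. The relation `next` is given by $\ell$ facts, relating the pattern $X_1\dots X_i\,0\,1\dots1$ to $X_1\dots X_i\,1\,0\dots0$. Each construction thus serves both halves of Table 1.

We simulate a fixed deterministic one-tape machine deciding a language complete for the relevant class. Its configurations are rows of width $W$, with the state attached to the scanned symbol and with two unvisited blanks at each end. A cell's next symbol is $\delta(a,b,c)$, where $b$ is its current symbol and $a,c$ are its neighbors.

**Theorem 1.** *Under the well-founded semantics, inference for normal temporal programs is PSPACE-complete with bounded arity and EXPSPACE-complete with unbounded arity. Hardness holds for programs that are both acyclic and definite, with positive queries.*

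*Proof.* Membership: compute $\mathbb P(\mathbf E)$ and $\mathbb P(\mathbf Q\cup\mathbf E)$ by Lemma 5, and make the comparisons using (F1).

Hardness: take $W=m$ and use the following rules, where $d=\delta(a,b,c)$ and $f$ ranges over accepting symbols.

```
cell_d(s(T),J) :- cell_a(T,I), cell_b(T,J), cell_c(T,K),
                  next(I,J), next(J,K).
cell_blank(T,I) :- first(I).    cell_blank(T,I) :- last(I).
cell_a(0,I) :- init_a(I).       ok :- cell_f(T,I).
```

The facts `init_a` describe the initial row. With unbounded arity, its blank suffix is covered by at most $\ell+1$ bit patterns. The program is definite and acyclic, and $\mathbb P(\mathsf{ok})>0$ iff the machine accepts. □

For the credal semantics we use automata, as in [8, 14]. Below, $b=\mathrm{poly}(n)$ for normal programs and $b=2^{\mathrm{poly}(n)}$ for disjunctive programs, with $b\ge n$.

**Lemma 6.** *There is a Büchi automaton accepting exactly the words $(\theta_t,\mathcal I_t)_{t\ge0}$ for which $\mathcal I$ is a stable model of $\mathbf P_\theta$. Its states have $b$ bits, and its initial states, transitions and accepting states can be tested in space $\mathrm{poly}(b)$.*

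*Proof.* Being a model can be checked on consecutive layers. For a disjunctive program, an automaton with $O(n)$-bit states can guess a model $\mathcal J\subseteq\mathcal I$ of the reduct and check that it differs from $\mathcal I$ somewhere. Complement this automaton by (F2), and add the check that $\mathcal I$ is a model.

For a normal program, a model $\mathcal I$ is stable iff each of its atoms can be assigned a rule with that head and with body true in $\mathcal I$, so that the arcs from heads to positive subgoals admit no infinite walk [15]. The automaton guesses these arcs and checks locally that they come from such rules. It remains to exclude infinite walks.

Let $H_t$ be the graph restricted to layers at most $t$. The automaton stores the relation $\rho_t$ of reachability by nonempty walks in $H_t$ between atoms of layer $t$. This is computable from $\rho_{t-1}$ and the arcs among layers $t-1$ and $t$. Rejecting loops in $\rho_t$ excludes all cycles, since each cycle has a highest layer.

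For other infinite walks we use a breakpoint construction [23]. The automaton stores the set $S_t$ of atoms in layer $t$ that are reachable in $H_t$ from the layer of the latest *reset*. It resets at time 0 and whenever this set becomes empty, replacing it by the whole current layer. The set $S_t$ is computable from $S_{t-1}$, the local arcs and $\rho_t$. The automaton accepts iff it resets infinitely often.

If there are finitely many resets, infinitely many atoms are reachable from one finite layer, and König's lemma gives an infinite walk. Conversely, an infinite walk in a graph without cycles visits every layer beyond its starting layer. After a reset at such a layer, its first visit to each later layer $t$ belongs to $S_t$. No further reset occurs. The states have $O(n^2)$ bits. □

**Lemma 7.** *For a consistent program and a Borel set $\mathcal B$ of interpretations,*

$$\overline{\mathbb P}(\mathcal B)=\mu\{\theta:\text{some stable model of }\mathbf P_\theta\text{ lies in }\mathcal B\}. \tag{5}$$

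*Moreover, credal inference is decidable in space $2^{O(b)}$.*

*Proof.* By Lemma 6 and determinization, the relation between total choices and their stable models is Borel. No measure in the credal semantics exceeds the right side of (5). By (F3), we can measurably select a stable model for each $\theta$, choosing one in $\mathcal B$ whenever possible. The image of $\mu$ attains the bound.

Conditioning works as in the finite case [12]. Put $x=\underline{\mathbb P}(\mathbf Q\wedge\mathbf E)$ and $x'=\overline{\mathbb P}(\neg\mathbf Q\wedge\mathbf E)$. Select a stable model satisfying $\neg\mathbf Q\wedge\mathbf E$ if possible. Failing that, select one violating $\mathbf Q\wedge\mathbf E$ if possible. This selection attains $x$ and $x'$ simultaneously. So, when $\underline{\mathbb P}(\mathbf E)>0$, we have $x+x'>0$ and

$$\underline{\mathbb P}(\mathbf Q\mid\mathbf E)=x/(x+x').$$

As lower and upper probabilities are conjugate, it suffices to evaluate (5) for three conditions on layer 0. Add the condition to the automaton of Lemma 6, project away $\mathcal I$, and determinize. The resulting Rabin automaton has states of $2^{O(b)}$ bits.

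After reading $\theta_0$, this automaton evolves as a homogeneous Markov chain. Almost surely it enters a bottom strongly connected component and visits all its states infinitely often. The required number is thus the probability of reaching an accepting bottom component, as in [10]. This takes reachability tests and the solution of a linear system. By (F1), space $2^{O(b)}$ suffices. □

The exponential cost of determinization cannot be avoided:

**Theorem 2.** *Under the credal semantics, inference for consistent normal temporal programs is EXPSPACE-complete with bounded arity and 2EXPSPACE-complete with unbounded arity.*

*Proof.* Membership follows from Lemma 7. For hardness, the total choice writes a candidate computation, and each stable model checks one column.

Concatenate the machine's rows. Replace each symbol by the *tile* formed by it and its two neighbors, with a blank before the first symbol. The first row then consists of a sequence $y$ of length linear in the input, followed by all-blank tiles. A *$W$-run* is a finite tile sequence $x_0,\dots,x_N$ such that:

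* (R1) its positions below $W$ agree with that first row;
* (R2) consecutive tiles agree on their overlap;
* (R3) the middle symbol of $x_{i+W}$ is $\delta(x_i)$ whenever $i+W\le N$;
* (R4) $x_N$ is the first tile with an accepting middle symbol.

By induction on positions, the middle symbols of a $W$-run are those of the computation. Hence a $W$-run exists iff the machine accepts.

Take $W=2^m$, with $m\ge|y|$. A fixed number of facts `0.5::coin_i(T)` determine exactly one atom `tile_x(T)` at each time, with every tile possible. The following clock stores the bits of $t\bmod 2^m$ in `on`, and derives `tick` when they are all 1.

```
carry(T,I) :- first(I).
carry(T,J) :- next(I,J), carry(T,I), on(T,I).
on(s(T),I) :- on(T,I), not carry(T,I).
on(s(T),I) :- carry(T,I), not on(T,I).
tick(T) :- last(I), carry(T,I), on(T,I).
```

List $y$ in facts `init_x(I)` and read it with a pointer. In this proof `step(T)` is a fact.

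```
ptr(0,I) :- first(I).
ptr(s(T),J) :- ptr(T,I), step(T), next(I,J).
ptr(s(T),I) :- ptr(T,I), not step(T).
want_x(T) :- ptr(T,I), init_x(I).
```

A *selector* consists of predicates `one` and `zero`, with these rules.

```
eq(T,I) :- on(T,I), one(I).     eq(T,I) :- not on(T,I), zero(I).
miss(T) :- on(T,I), zero(I).    miss(T) :- not on(T,I), one(I).
upto(T,I) :- first(I), eq(T,I).
upto(T,J) :- upto(T,I), next(I,J), eq(T,J).
hit(T) :- last(I), upto(T,I).
```

It *selects* $j<2^m$ when exactly one of `one(I)` and `zero(I)` holds at each index, spelling $j$ in binary. Then `hit` holds at the times congruent to $j$ modulo $2^m$, and `miss` holds at all other times.

A deterministic finite automaton reading such atoms is encoded by a fact for its initial state and one rule per transition. That rule derives the new state at `s(T)` from the old state and the literals read at `T`.

Use a fixed automaton that checks (R1) through the first tick, using `want`, and checks (R2) throughout. It remembers the tile at each hit and checks (R3) at the next hit. It stops at the first accepting tile, deriving `ok` if it has found no violation. Each transition rule, and each rule for `ok`, contains either `hit(T)` or `miss(T)` positively, and negates neither. Consequently,

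$$\mathsf{ok}\text{ is derived for every selected }j\iff\text{the tile sequence begins with a }W\text{-run}. \tag{6}$$

Finally, add `one(I) :- not zero(I)` and `zero(I) :- not one(I)`. Once the facts and $j$ are fixed and rules with false subgoals among them are deleted, the remainder is acyclic. By (F4), each total choice has exactly one stable model for each $j$, so the program is consistent. Every finite tile sequence has positive probability. By (5) and (6), $\underline{\mathbb P}(\mathsf{ok})>0$ iff the machine accepts. □

Disjunction lets a single stable model test all values of a selector. We use the *saturation* technique of Eiter and Gottlob [13], in the following form. To a definite program with no rules for `one` or `zero`, add

```
one(I) ∨ zero(I).    one(I) :- w.    zero(I) :- w.
```

Let $\mathcal I_j$ be the least model of the nondisjunctive rules together with the selection $j$. Each $\mathcal I_j$ is a model of the whole program, and every model contains some $\mathcal I_j$. If $\mathcal I_j$ contains `w`, then it contains all selector atoms, and therefore contains every $\mathcal I_{j'}$.

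It follows that if the original definite program derives `w` from every selection, there is one minimal model, and it contains `w`. Otherwise minimal models exist, and none contains `w`.

**Theorem 3.** *Under the credal semantics, inference for consistent disjunctive temporal programs is 2EXPSPACE-complete with bounded arity and 3EXPSPACE-complete with unbounded arity.*

*Proof.* Membership follows from Lemma 7. For hardness, take $W=2^{2^m}$ and give the tiles addresses, following the nested-counter idea of [29].

Keep the coins, clock and pointer from Theorem 2, as well as its selector and the two rules choosing $j$. Replace the fact for `step` by `step(T) :- tick(T)`. The ticks divide time into *segments* of length $2^m$. The tile $x_i$ of segment $i$ is the tile at its last time point. Its *address* is the number spelled over that segment by `0.5::bit(T)`, least significant bit first.

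Add `mark(T) ∨ unmarked(T)`, and call a segment marked if its first time point is marked. Let $u<v$ be the first two marked segments, when they exist. A fixed finite automaton reads through the first segment $N$ with an accepting tile. It outputs `in_1(T)` during segment $u$ and `in_2(T)` during segment $v$. On finishing, it derives:

* `good`, if three checks succeed. First, address 0 is zero. Second, for each $i<N$, bit $j$ of address $i+1$ agrees with bit $j$ of the increment of address $i$ modulo $W$. Third, (R1) and (R2) hold, taking the first row to end at the first all-ones address.
* `suspect`, if $u<v\le N$, exactly one of segments $u,\dots,v-1$ has the all-ones address, and the middle symbol of $x_v$ differs from $\delta(x_u)$.

Finite memory suffices. In particular, incrementing flips bit $j$ iff all earlier bits of the segment are 1.

Add a second selector, with primed predicates, and the following rules for $h\in\{1,2\}$ and $e\in\{0,1\}$.

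```
val_h_1 :- in_h(T), hit'(T), bit(T).
val_h_0 :- in_h(T), hit'(T), not bit(T).
same :- val_1_e, val_2_e.
one'(I) ∨ zero'(I).    one'(I) :- same.    zero'(I) :- same.
bad :- suspect, same.
ok :- good, not bad.
```

By (F4), we may first fix the total choice, $j$ and the marks, which determine the automaton's run. We then evaluate the second selector and `same`, and finally `bad` and `ok`. By saturation, the middle part always has a stable model, and `same` holds iff both marked segments were read and have equal addresses. The program is therefore consistent.

Fix a total choice. The atom `good` holds in all stable models iff $N$ exists, the address of each segment $i\le N$ is $i\bmod W$, and (R1) and (R2) hold. In that case, two segments $u<v\le N$ have equal addresses, with exactly one all-ones address among $u,\dots,v-1$, iff $v=u+W$. So some stable model contains `bad` iff (R3) fails.

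Thus `ok` holds in all stable models iff the segments begin with a correctly addressed $W$-run. This event has positive probability iff the machine accepts. □

MPE concerns a single total choice, and so avoids the cost of determinization.

**Theorem 4.** *With bounded arity, MPE for temporal programs is PSPACE-complete in the first five rows of Table 1 and EXPSPACE-complete in the last row. With unbounded arity, it is EXPSPACE-complete and 2EXPSPACE-complete, respectively. Consistency is assumed in the credal rows.*

*Proof.* Membership: if a probabilistic fact contains $T$, every total choice has probability zero. Since a model determines its total choice, the answer is negative. Otherwise all ground probabilistic facts lie in layer 0, and we can enumerate the total choices.

Under the well-founded semantics, apply Lemma 5 to $\mathbf E$ together with the literals describing each total choice. This also covers the first three rows.

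Under the credal semantics, let $\theta$ be the total choice determined by $\mathcal I$. By (5), $\underline{\mathbb P}(\mathcal I)$ equals $\mu(\theta)$ if $\mathcal I$ is the only stable model of $\mathbf P_\theta$, and equals zero otherwise. For each $\theta$ with $\mu(\theta)>\gamma$, test that some stable model agrees with $\mathbf E$ and that there are no two distinct stable models. Using Lemma 6 and the product of its automaton with itself, these are emptiness tests for Büchi automata with $O(b)$-bit states. They reduce to reachability and take space $\mathrm{poly}(b)$.

Hardness in the first five rows follows from the program in Theorem 1, with evidence $\{\mathsf{ok}\}$ and $\gamma=0$.

For the last row, take the program in Theorem 2. Remove its probabilistic facts and the two rules choosing $j$, and add:

```
go ∨ idle.
coin_i(T) ∨ other_i(T) :- go.
one(I) ∨ zero(I) :- go.    one(I) :- ok.    zero(I) :- ok.
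clash :- go, not ok, not clash.
```

Once `go`, the coins, tiles, clock and pointer are fixed, the rules of the selector and automaton have no negation. With `idle`, no selector atom can be derived, and there is exactly one stable model. With `go`, saturation and (6) show that a stable model exists iff some tile sequence begins with a $W$-run.

The program is thus consistent, and has a unique stable model iff the machine rejects. As there are no probabilistic facts, uniqueness is precisely MPE with empty evidence and $\gamma=0$. Deterministic space classes are closed under complement, which completes the proof. □

**Theorem 5.** *For temporal programs in each row of Table 1, with bounded or unbounded arity, MAP is complete for the same class as inference.*

*Proof.* Membership: enumerate the assignments to $\mathbf M$ and run inference on each, reusing space.

For hardness, take $\mathbf M=\{\mathsf q\}$ and empty evidence. In the first four rows, extend the program of Theorem 1 with `0.5::r`, `q :- r` and `q :- ok`. Some assignment has probability above $1/2$ iff `ok` is derived.

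In the credal rows, extend the programs of Theorems 2 and 3 with `q :- ok`, `q :- not q'` and `q' :- not q`. Then $\underline{\mathbb P}(\neg\mathsf q)=0$ and $\underline{\mathbb P}(\mathsf q)=\underline{\mathbb P}(\mathsf{ok})$, so threshold 0 gives the reduction. □

In every bounded-arity reduction above, predicates have arity at most two, and only the facts for `first`, `last`, `next` and `init` depend on the machine's input. This proves the last assertion in the caption of Table 1.

## 5 Conclusion

We have extended the classification of [11] to temporal programs, with and without a bound on arity, obtaining matching bounds for all three problems. Under the well-founded semantics, infinitely many random facts and arbitrary negation leave the complexity at that of a definite temporal program with no probabilities. Under the credal semantics, unstratified negation adds one exponential to inference and MAP, and disjunction adds another.

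Some restriction on functions is necessary. With two time arguments and two time variables, definite rules can simulate two-counter machines. The case of several unary functions acting on one argument, where time becomes a tree, is not covered here, since Lemma 5 relies on the layers forming a line. The exact complexity of that case, and of temporal programs with aggregates, remains to be determined.
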